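# A NECESSARY AND SUFFICIENT CONDITION FOR NONCONVERGENCE OF STOCHASTIC APPROXIMATIONS WITH STEPS OF ORDER 1/n

Claude

*Autonomous unpublished manuscript*

Consider a stochastic approximation in $\mathbf R^d$ with a $C^2$ mean field and deterministic steps of order $1/n$. The noise is assumed only to be centered, of size $O(1/n)$ and omnidirectional. Pemantle showed that a linearly unstable zero of the field is avoided under every such noise. This paper characterizes all zeros with that property. A zero that is neither linearly stable nor linearly unstable has it if and only if its basin in a center manifold is null for every measure that is doubling along the flow, at the scale of the remaining noise. The zero may be arbitrarily degenerate and need not be isolated. Porous basins meet the condition, but zero volume is not enough: there is an open set of homogeneous polynomial fields on $\mathbf R^6$ for which almost every orbit is unbounded, and yet some such noise gives convergence to the origin with positive probability.

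## 1. Introduction.

Let $F:\mathbf R^d\to\mathbf R^d$ be a $C^2$ vector field, and let a random sequence $v(n)$, adapted to a filtration $\mathscr F_n$, satisfy

$$v(n+1)=v(n)+a_nF(v(n))+\xi_n,\qquad \mathbf E(\xi_n\mid\mathscr F_n)=0. \tag{1}$$

Generalized Pólya urns and the Robbins–Monro procedure have this form, with $a_n$ and $\xi_n$ of order $1/n$. Any limit of $v(n)$ is then a zero of $F$, and the basic qualitative problem is to decide which zeros can occur.

Pemantle (1990) proved that a zero $p$ cannot occur if $DF(p)$ has an eigenvalue with positive real part. His theorem asks very little of the noise. It must be bounded and have a component in every direction, but its conditional law may depend on the whole past in any way. Linear instability is far from necessary for the conclusion, as $F(x)=x^3$ shows. The purpose of this paper is to find a condition that is both necessary and sufficient, for the same class of noises.

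The answer can be described as follows. The noise remaining after time $n$ has size $n^{-1/2}$. On a center manifold the flow contracts more slowly than this, so the process follows a single orbit of the flow, with a random initial point $X$. Convergence to $p$ means that $X$ lies in the basin of $p$. The law of $X$ depends on the noise and may be singular. However, when it is carried by the flow to time $n$, it is doubling at scale $n^{-1/2}$. As far as null sets are concerned, this is the only constraint. Given any measure with this property, one can use it as a prior for a hidden orbit and estimate that orbit from coin tosses. The Bayes estimate, after a small correction, is a process of the form (1).

There are three limitations.

- For a general zero the steps are deterministic and of order $1/n$. Steps of order $n^{-\gamma}$, $1/2<\gamma<1$, are covered only along normally attracting manifolds of zeros. Some restriction is needed: for $F(x)=x^2$ and $\gamma<3/4$ the origin is avoided although it attracts a half-line [Karatapanis (2021)].
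- The constants in the bounds on the noise are not prescribed in advance.
- The nonconvergence half applies to any given urn that meets the hypotheses. The converse constructs a noise, and does not concern the noise of a given urn.

Section 2 contains the statements, examples and earlier work. The geometry is in Section 3, the two halves of the main theorem are proved in Sections 4 and 5, and the consequences are derived in Section 6.

## 2. Statement of results and examples.

Fix $\gamma\in(1/2,1]$ and a deterministic sequence with

$$c_1n^{-\gamma}\le a_n\le c_2n^{-\gamma},\qquad c_1,c_2>0. \tag{2}$$

The conditions on the noise are those of Pemantle (1990): for some $c_3,c_4>0$,

$$\mathbf E\big((\xi_n\cdot\theta)^+\mid\mathscr F_n\big)\ge c_3n^{-\gamma}\ \text{ for all unit vectors }\theta,\qquad |\xi_n|\le c_4n^{-\gamma}. \tag{3}$$

Let $A$ be a Borel set of zeros of $F$. Consider all processes (1) that satisfy (3) whenever $n$ is large and $v(n)$ is in some fixed open set containing $A$. Call $A$ *avoided* if each of them has probability 0 of converging to a point of $A$. Otherwise call $A$ *possible*.

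**THEOREM [Pemantle (1990)].** *If $F(p)=0$ and $DF(p)$ has an eigenvalue with positive real part, then $p$ is avoided.*

If all the eigenvalues have negative real part, it is classical that $p$ is possible [see Benaïm (1999), Section 7]. From now on, therefore, no eigenvalue of $DF(p)$ has positive real part and $m\ge1$ of them, counted with multiplicity, lie on the imaginary axis. Two cases are treated together:

- **(A)** $\gamma=1$, with no further assumption on $F$.
- **(B)** $1/2<\gamma\le1$, and the zeros of $F$ near $p$ form a manifold of dimension $m$.

The contracting directions play no role, so we first remove them. Let $\varphi_t$ be the flow of $F$. Fix $\alpha\in(1/(2\gamma),1)$, and fix $\varepsilon>0$ with $\varepsilon c_2\le\kappa_m$. Here $\kappa_m\le1/10$ depends only on $m$ and is chosen in Lemma 3. A *reduction* consists of the following two objects.

1. A $C^2$ field $G(u)=Ju+R(u)$ on $\mathbf R^m$, with flow $\psi_t$. The matrix $J$ is skew-symmetric, $R$ vanishes outside the open unit ball, and $|DR|,|D^2R|\le\varepsilon$. In case (B), $G=0$.

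2. A diffeomorphism $H=(\pi,s)$ from a neighborhood of $p$ onto $B(0,4\rho)\times B(0,4\rho)\subset\mathbf R^m\times\mathbf R^{d-m}$, where $4\rho<1$ and $H(p)=0$. Both $H$ and $H^{-1}$ have finite $C^{1,\alpha}$ norm. For some $\lambda>0$, and as long as the orbit stays in this neighborhood,
$$\pi(\varphi_tx)=\psi_t(\pi x),\qquad |s(\varphi_tx)|\le e^{-\lambda t}|s(x)|\quad(t\ge0). \tag{4}$$

Proposition 1 shows that a reduction exists, with $G$ equal near 0 to the field on a center manifold. Put $\mathscr N=H^{-1}(B(0,\rho)\times B(0,\rho))$. By (4), every zero in $\mathscr N$ has $s=0$. The *basin* of a Borel set $A$ of zeros in $\mathscr N$ is

$$W(A)=\{x\in\mathbf R^m:\ \psi_tx\text{ converges to a point of }\pi(A)\text{ as }t\to\infty\}.$$

Write

$$r_n=n^{1/2-\gamma},\qquad \Psi_n=\psi_{a_1+\dots+a_{n-1}},\qquad V_n(x,K)=\{y:|\Psi_ny-\Psi_nx|<Kr_n\}.$$

A locally finite measure $\mu$ on an open set $O\subset\mathbf R^m$ is *flow-doubling* if every point of $O$ has a neighborhood $O'$ and constants $C,n_0$ such that

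$$0<\mu(V_n(x,2))\le C\mu(V_n(x,1))\qquad(x\in O',\ n\ge n_0). \tag{5}$$

A Borel set is *thin* if it is null for every flow-doubling measure on every open set.

**THEOREM 1.** *Let $F$ be $C^2$ and let $p$ be as above. Assume* (2) *and either* (A) *or* (B), *and fix any reduction. A Borel set $A\subset\mathscr N$ of zeros is avoided if and only if $W(A)$ is thin.*

*If $W(A)$ is not thin, the process that converges to a point of $A$ with positive probability can be chosen to satisfy* (3) *at all times and positions, and to have any prescribed starting point.*

In particular, thinness of $W(p)$ does not depend on the reduction. The following tests make the criterion usable. A set is *porous* if, for some $K$, every ball of radius $Kr\le1$ centered on the set contains a ball of radius $r$ that misses the set.

**COROLLARY 1.** *In case* (A), *the point $p$ is avoided if either of the following holds:*

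(a) *$W(p)$ is covered by countably many $C^2$ hypersurfaces (points, if $m=1$).*

(b) *For some $\delta>0$, the local basin $\{x\in W(p):|\psi_tx|<\delta\text{ for all }t\ge0\}$ is porous.*

*It is possible if either of the following holds:*

(c) *$W(p)$ has positive volume.*

(d) *$W(p)\supset f^{-1}(S)$, where $f:O\to\mathbf R$ is a $C^2$ submersion on an open set and $S\subset f(O)$ has positive mass for some locally doubling measure on the line.*

Call a set *doubling-null* if it is null for every measure that is locally doubling, in the ordinary sense, on an open set. Null sets for doubling measures are studied in Wu (1993).

**COROLLARY 2.** *Let $A\subset\mathscr N$ be a Borel set of zeros. In case* (B), *$A$ is avoided if and only if it is doubling-null in the manifold of zeros. In case* (A) *with $m=1$, it is avoided if and only if $W(A)$ is doubling-null in the line.*

**Examples.** In all of these $\gamma=1$, $p=0$ and $DF(0)=0$. One may then take $H$ to be a dilation and $G$ to be the dilated field multiplied by a cutoff.

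The first example shows that the dimension of the basin does not decide the question. Let $S$ be a compact subset of the unit circle, and let $h\ge0$ be a smooth function on the circle vanishing exactly on $S$. The planar field

$$F(x)=e^{-1/|x|}\big(h(x/|x|)-|x|\big)x$$

is smooth, and the basin of 0 is the cone over $S$. If $S$ is porous, then 0 is avoided by (b), and such an $S$ can have Hausdorff dimension arbitrarily close to 1. On the other hand, independent ternary digits with probabilities $(t,1-2t,t)$ define a doubling measure whose dimension tends to 0 with $t$. By (d), there are sets $S$ of arbitrarily small dimension for which 0 is possible.

Next let $F$ be a homogeneous polynomial field of degree at least 2. On the unit sphere write $F(\theta)=h(\theta)\theta+Y(\theta)$, with $Y$ tangent to the sphere. After a change of time the flow becomes

$$\theta'=Y(\theta),\qquad(\log|x|)'=h(\theta). \tag{6}$$

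Suppose every orbit of $Y$ tends to one of finitely many hyperbolic zeros or cycles. Then 0 is possible if and only if $h$ has negative mean on one of the attracting ones. Indeed, in that case (c) applies. Otherwise the basin lies in the cones over the stable manifolds of the nonattracting ones, and (a) applies.

In this last example the criterion agrees with positivity of the volume of the basin. Among polynomial fields in general it does not, and the disagreement survives perturbation.

**THEOREM 2.** *For some odd $k$ there is a nonempty open set of homogeneous polynomial fields of degree $k$ on $\mathbf R^6$ with the following properties. The origin is the only zero, and Lebesgue almost every forward orbit is unbounded. Nevertheless the origin is possible, for every deterministic step sequence satisfying* (2) *with $\gamma=1$.*

**Earlier work.** Nonconvergence to repelling zeros goes back to Hill, Lane and Sudderth (1980) and Arthur, Ermol'ev and Kaniovskii (1983), who need less smoothness than is assumed here. Pemantle's theorem has been extended by Brandière and Duflo (1996), Benaïm (1999), Tarrès (2000) and Raimond and Tarrès (2023). These papers weaken the conditions on the noise and the steps, or treat normally hyperbolic sets. They assume either a linearly expanding direction or a repulsion inequality such as $F(x)\cdot(x-p)\ge0$. One-sided attraction on the line is treated by Pemantle (1991) and Karatapanis (2021).

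Several ingredients of the proof have precedents. The reduction is a form of the classical center manifold and stable foliation theorems. Shadowing of a stochastic approximation by a true orbit is due to Benaïm and Hirsch (1996); see also Benaïm (1999), Section 8. In the absence of drift, Safonov and Yuan (1999) proved doubling of the caloric measure of uniformly parabolic operators, and Lemma 2 is an analogue of their theorem. Aletti, May and Secchi (2009) noted that the limit of a randomly reinforced urn avoids $\sigma$-porous sets. Gurel-Gurevich, Peres and Zeitouni (2014) showed how strongly a martingale can be concentrated by varying its conditional variance. The use of posterior means in Section 5 is in the spirit of the stochastic localization of Eldan (2013).

Below, $c$ and $C$ denote positive constants that do not depend on $n$.

## 3. Proof of Theorem 1: The geometry.

A $C^1$ projection onto the center manifold would not be enough, because it could turn centered noise into a drift as large as the noise that remains. The first proposition obtains the extra Hölder regularity from a $C^2$ field.

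The center manifold theorem is used in the following form [Vanderbauwhede (1989)]. Let $T$ be linear with $\mathbf R^d=E^c\oplus E^s$, the sum of its center and stable subspaces. Let $f$ be $C^2$ with compact support, with $f(0)=0$ and $\sup|Df|$ small enough. Then there is a $C^2$ map $g:E^c\to E^s$, with $g(0)=0$, $|Dg|\le1$ and $D^2g$ bounded, whose graph is invariant for $T+f$.

**PROPOSITION 1.** *A reduction exists.*

**PROOF.** Take $p=0$ and $T=DF(0)$, and let $P^c,P^s$ be the projections onto $E^c,E^s$. Choose an inner product on $E^s$ and $\lambda>0$ with $Ty\cdot y\le-2\lambda|y|^2$ on $E^s$. Let $\delta<\lambda/2$ be small. Choose an inner product on $E^c$ in which the symmetric part of $T|_{E^c}$ has norm at most $\delta$, and make the two subspaces orthogonal. After cutting off outside a small ball, $F=T+f$ with $f$ as above and $|Df|\le\delta$. Define

$$s(x)=P^sx-g(P^cx),\qquad G_0(u)=P^cF(u+g(u)),$$

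and let $\chi_t$ be the flow of $G_0$.

The point $x'=x-s(x)$ lies on the graph, and $Ds(x)=Ds(x')$ annihilates $F(x')$. Hence

$$Ds(x)F(x)=Ts(x)+Ds(x)\big(f(x)-f(x')\big).$$

The last term has norm at most $2\delta|s(x)|$. This gives the inequality in (4).

The symmetric parts of $DF$ and of $-DG_0$ are at most $3\delta$. By the variational equations, for $t\ge0$ the maps $\varphi_t$ and $\chi_{-t}$ have first derivatives at most $e^{3\delta t}$ and second derivatives at most $Ce^{6\delta t}$. So $\pi_t=\chi_{-t}\circ P^c\circ\varphi_t$ has $C^2$ norm at most $Ce^{12\delta t}$ on the unit ball. Also

$$\partial_t\pi_t(x)=D\chi_{-t}(P^c\varphi_tx)\big[P^cF(\varphi_tx)-G_0(P^c\varphi_tx)\big],$$

which has norm at most $\delta e^{(3\delta-\lambda)t}|s(x)|$. Interpolation between $C^0$ and $C^2$ now gives

$$\|\pi_{k+1}-\pi_k\|_{C^{1,\alpha}}\le C\exp\Big\{k\Big[\tfrac{1-\alpha}2(3\delta-\lambda)+\tfrac{1+\alpha}2\,12\delta\Big]\Big\}.$$

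For small $\delta$ this is summable, so $\pi=\lim\pi_t$ is $C^{1,\alpha}$. By construction $\pi\circ\varphi_t=\chi_t\circ\pi$ and $\pi(u+g(u))=u$. The kernel of $Ds(0)$ is the tangent space of the graph, on which $D\pi(0)$ is injective. Thus $(\pi,s)$ is a local $C^{1,\alpha}$ diffeomorphism.

Write $G_0(u)=Ju+R_0(u)$, where $J$ is the skew part of $T|_{E^c}$. Then $R_0(0)=0$ and $|DR_0|\le3\delta$. Multiplying $\pi$ by a large constant $K$ replaces $R_0$ by $KR_0(\cdot/K)$, whose second derivative is at most $\delta$. Multiply this by a fixed cutoff, equal to 1 on $B(0,1/2)$ and supported in the open unit ball, to get $R$. If $\delta$ was small enough, then $|DR|,|D^2R|\le\varepsilon$. Finally take $\rho$ small.

In case (B) the zeros near $p$ lie on the graph and form a manifold of the same dimension. So $G_0$ vanishes near 0, and we may take $G=0$. □

Put $\kappa=\varepsilon c_2$ in case (A) and $\kappa=0$ in case (B). The next proposition says that the flow is almost affine at the scale of the noise.

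**PROPOSITION 2.** (i) *For $k\le n$, the map $\Psi_k\Psi_n^{-1}$ and its inverse have first derivatives at most $(en/k)^\kappa$, and second derivatives at most*

$$(en/k)^{2\kappa}\min\{1,\kappa\log(en/k)\}.$$

(ii) *Let $\Theta$ be a $C^2$ chart on an open subset of $\mathbf R^m$, and fix $K$. Put $M=D(\Theta\Psi_n^{-1})(\Psi_nx)$ and $\mathscr E=MB(0,r_n)$. Uniformly for $x$ in compact subsets of the domain,*

$$\Theta\Psi_n^{-1}(\Psi_nx+w)=\Theta(x)+M(w+o(r_n))\qquad(|w|\le Kr_n), \tag{7}$$

*and $\Theta(V_n(x,K))$ lies between the ellipsoids $\Theta(x)+(K\pm o(1))\mathscr E$.*

**PROOF.** Since $J$ is skew, the variational equations give $|D\psi_t|\le e^{\varepsilon|t|}$ and $|D^2\psi_t|\le e^{\varepsilon|t|}(e^{\varepsilon|t|}-1)$. In case (A), $a_k+\dots+a_{n-1}\le c_2\log(en/k)$, and (i) follows. In case (B) it is trivial.

By (i), $\Theta\Psi_n^{-1}$ and its inverse have first derivatives $O(n^\kappa)$ and second derivatives $O(n^{2\kappa})$. Taylor's formula gives (7) with error $O(n^{3\kappa}r_n^2)$. It also gives

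$$\Psi_n\Theta^{-1}(\Theta(x)+Mw)=\Psi_nx+w+O(n^{4\kappa}r_n^2).$$

Since $n^{4\kappa}r_n\to0$, both inclusions follow. □

## 4. Proof of Theorem 1: Thin basins are avoided.

Centered noise does not stay centered under a change of coordinates, so a slightly wider class is needed. Call $\mathscr F_{n+1}$-measurable vectors $\zeta_n$ *regular* if, for all unit vectors $\theta$,

$$|\zeta_n|\le Cn^{-\gamma},\qquad|\mathbf E(\zeta_n\mid\mathscr F_n)|\le Cn^{-\gamma(1+\alpha)},\qquad\mathbf E\big((\theta\cdot\zeta_n)^2\mid\mathscr F_n\big)\ge cn^{-2\gamma}. \tag{8}$$

For centered noise, (8) is equivalent to (3). One direction is Jensen's inequality. The other follows from $\mathbf EU^+=\frac12\mathbf E|U|\ge\mathbf EU^2/(2\sup|U|)$ for centered $U$.

**LEMMA 1.** *Let $\zeta_n$ be regular. The following hold for large $n$.*

(i) *Adding a term $O(n^{-\gamma(1+\alpha)})$ preserves regularity. Suppose $y_n$ is $\mathscr F_n$-measurable, the derivatives $Dh_n$ are uniformly bounded and $\alpha$-Hölder near $y_n$, and $|Dh_n(y_n)^T\theta|\ge c$ for unit $\theta$. Then $h_n(y_n+\zeta_n)-h_n(y_n)$ is regular.*

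(ii) *For any bounded $\mathscr F_n$-measurable vector $e_n$ there is an $\mathscr F_{n+1}$-measurable $D_n$ with*

$$\mathbf E(D_n\mid\mathscr F_n)=1,\qquad|D_n-1|\le Cn^\gamma|e_n|,\qquad\mathbf E(D_n\zeta_n\mid\mathscr F_n)=\mathbf E(\zeta_n\mid\mathscr F_n)+e_n.$$

**PROOF.** The first assertion is clear. The second follows from it, since the difference equals $Dh_n(y_n)\zeta_n+O(|\zeta_n|^{1+\alpha})$. For (ii), the conditional covariance $\Gamma_n$ of $\zeta_n$ is at least $cn^{-2\gamma}I$. Take $D_n=1+e_n\cdot\Gamma_n^{-1}(\zeta_n-\mathbf E(\zeta_n\mid\mathscr F_n))$. □

**LEMMA 2.** *Let $u(n+1)=\psi_{a_n}u(n)+\zeta_n$ for $n\ge N=2^{j_0}$, with $\zeta_n$ regular. Suppose $j_0$ is large in terms of the constants in* (8), *and the law of $u(N)$ charges every open ball. Then there is a random point $X$ with $u(n)-\Psi_nX\to0$ almost surely, and the law of $X$ is flow-doubling on $\mathbf R^m$.*

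**PROOF.** The idea is to compare two ways of ending near a given orbit. Following the orbit closely costs a fixed factor in each dyadic block of time. Staying far from it and arriving only at the end costs much more.

Write $\mathscr G_j=\mathscr F_{2^j}$ and $\bar\Psi_j=\Psi_{2^j}$. Put $q=2^{1/2-\gamma}$, so that $r_{2^j}=q^j$. Within one block $2^j\le n\le2^{j+1}$, the flow and its inverse have Lipschitz constant at most $L=(2e)^\kappa$. Note that $\vartheta=Lq<1$.

*Shadowing.* In block $j$ let $w(n)=\bar\Psi_j\Psi_n^{-1}u(n)$. By Lemma 1(i) its increments $\Delta_n$ are regular, with constants independent of $j$. Put

$$Z_j=q^{-j}\max_{2^j\le n\le2^{j+1}}|w(n)-w(2^j)|,\qquad Y_i=\sum_{j\ge i}\vartheta^{j-i}Z_j.$$

Since $\alpha\gamma>1/2$, the conditional means of the $\Delta_n$ have total size $O(q^j)$ over the block. The squares of their bounds sum to $O(q^{2j})$. The maximal form of Azuma's inequality gives a constant $M$ with

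$$\mathbf E(e^{Z_j}\mid\mathscr G_j)\le M. \tag{9}$$

In particular $\mathbf E(Y_i\mid\mathscr G_i)\le M'=M/(1-\vartheta)$. The points $X_j=\bar\Psi_j^{-1}u(2^j)$ satisfy $|\bar\Psi_iX_{j+1}-\bar\Psi_iX_j|\le L^{j-i}q^jZ_j$ for $i\le j$. So they converge to a point $X$, and

$$|u(2^i)-\bar\Psi_iX|\le q^iY_i. \tag{10}$$

In block $i$ we have $|u(n)-\Psi_nX|\le Lq^i(Y_i+Z_i)$. These bounds have summable expectations, so they tend to 0 almost surely.

*Steering.* Fix $x$ and put $d_j=q^{-j}|u(2^j)-\bar\Psi_jx|$. I claim that there is a $K_0\ge1$ such that, for every $K\ge1$ and all $j$ large in terms of $K$,

$$\mathbf P(d_{j+1}\le K_0\mid\mathscr G_j)\ge c(K)>0\quad\text{on }\{d_j\le K\}. \tag{11}$$

Neither constant depends on $x$. On $\{d_j\le K\}$, apply Lemma 1(ii) to $\Delta_n$ with

$$e_n=2^{-j}\big(\bar\Psi_jx-u(2^j)\big)-\mathbf E(\Delta_n\mid\mathscr F_n).$$

Then $|D_n-1|\le CKn^{-1/2}$. For large $j$, the product $D$ of the $D_n$ over the block is therefore a conditional probability density, and $\mathbf E(D^2\mid\mathscr G_j)\le e^{CK^2}$.

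Under the tilted law, $w(2^{j+1})$ has mean $\bar\Psi_jx$ and total variance at most $C_0^2q^{2j}$. Here $C_0$ comes from the bound on $|\Delta_n|$ and does not depend on $K$. Put $K_0=\max\{1,2C_0L/q\}$. By Chebyshev's inequality, $d_{j+1}\le K_0$ has tilted probability at least $3/4$. The Cauchy–Schwarz inequality gives (11).

Put $c_0=c(K_0)$ and $p_j=\mathbf P(d_j\le K_0)$. Choose $K$ so large that

$$M\exp\{-(1-\vartheta)(K-2L)\}\le c_0/2,$$

and take $j_0$ so large that (11) holds for both $K$ and $K_0$ when $j\ge j_0$. For $j_0\le j\le k$, iteration gives

$$p_{k+1}\ge c(K)\,c_0^{k-j}\,\mathbf P(d_j\le K),\qquad p_{k+1}\ge c_0^{k+1-j_0}p_{j_0}. \tag{12}$$

*Upper bound.* Let $2^k\le n<2^{k+1}$ with $k\ge j_0$, and suppose $X\in V_n(x,2)$. For $j_0\le i\le k$ we have $|\bar\Psi_iX-\bar\Psi_ix|\le2Lq^i$. By (10), $d_i\le Y_i+2L$.

Now $(1-\vartheta)\sum_{i=j+1}^kY_i=\sum_{l>j}\omega_lZ_l$, where $0\le\omega_l\le1$ and $\sum\omega_l=k-j$. By (9) and Jensen's inequality, its exponential has conditional mean at most $M^{k-j}$. The choice of $K$ gives

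$$\mathbf P(Y_i>K-2L\text{ for all }j<i\le k\mid\mathscr G_{j+1})\le(c_0/2)^{k-j}.$$

Split according to the last $j\in[j_0,k]$ with $d_j\le K$, allowing for there being none. Using (12),

$$\begin{aligned}\mathbf P(X\in V_n(x,2))&\le\sum_{j=j_0}^k\mathbf P(d_j\le K)(c_0/2)^{k-j}+(c_0/2)^{k+1-j_0}\\&\le\Big(\frac2{c(K)}+\frac1{p_{j_0}}\Big)p_{k+1}.\end{aligned} \tag{13}$$

*Lower bound.* Fix $l\ge1$ with $\vartheta^l(K_0+2M')<q$. If $d_{k+l}\le K_0$ and $Y_{k+l}\le2M'$, then

$$|\Psi_nX-\Psi_nx|\le L^lq^{k+l}(K_0+2M')<r_n.$$

By Markov's inequality and (11),

$$\mathbf P(X\in V_n(x,1))\ge\tfrac12p_{k+l}\ge\tfrac12c_0^{l-1}p_{k+1}>0. \tag{14}$$

Since $u(N)$ has full support, $p_{j_0}$ is bounded below as $x$ ranges over a compact set. Thus (13) and (14) give (5). □

Now suppose $W(A)$ is thin. Let $v(n)$ satisfy (3) for large $n$ in an open set $\mathscr N'$, where we may assume $A\subset\mathscr N'\subset\mathscr N$. Let $\mathscr A_N$ be the event that $v(n)\in\mathscr N'$ for all $n\ge N$ and $v(n)$ converges to a point of $A$. It suffices to show that $\mathbf P(\mathscr A_N)=0$ for every large power $N$ of 2.

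When $v(n)\in\mathscr N'$, we have $v(n+1)=\varphi_{a_n}v(n)+\xi_n+O(n^{-2\gamma})$. By (4) and Lemma 1(i), the vector $\pi v(n+1)-\psi_{a_n}\pi v(n)$ is regular.

Toss an independent fair coin at time $N$. If it shows heads and $v(N)\in\mathscr N'$, let $u(n)=\pi v(n)$ up to and including the first exit from $\mathscr N'$. Otherwise let $u(N)$ be an independent standard Gaussian. At all remaining steps let $\zeta_n$ be $n^{-\gamma}$ times a vector of independent signs.

Lemma 2 applies to this process. On $\mathscr A_N$ and heads, $\Psi_nX$ converges to a point of $\pi(A)$. Since $a_n\to0$, so does $\psi_tX$. Hence

$$\tfrac12\mathbf P(\mathscr A_N)\le\mathbf P(X\in W(A))=0,$$

and $A$ is avoided.

## 5. Proof of Theorem 1: Construction of the noise.

Suppose $W(A)$ has positive mass for a flow-doubling measure $\mu$. The closed unit ball $\mathbf B$ and its interior are invariant under $\psi$, and $W(A)$ lies in the interior. Choose a ball $B(x_0,3\delta)\subset\mathbf B$ of finite mass, on which (5) holds uniformly, with

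$$\mu(W(A)\cap B(x_0,\delta))>0.$$

Let $X$ have the normalized restriction of $\mu$ to $B(x_0,3\delta)$ as its law. Put $z_n=\Psi_nX$, and let $\mu_n$ be the law of $z_n$.

The hidden orbit is observed through signs $\sigma_{k,i}$, for $k\ge1$ and $1\le i\le m$. Given $X$ they are independent, with

$$\mathbf P(\sigma_{k,i}=\pm1\mid X)=\tfrac12(1\pm b_kz_{k,i}),\qquad b_k=\tfrac12k^{\gamma-1}.$$

Let $\eta_k$ be uniform on $\{\pm1\}^d$, independent of each other and of everything else. Let $\mathscr F_n$ be generated by $\sigma_k$ and $\eta_k$ for $k<n$. The conditional law $\Pi_n$ of $z_n$ given $\mathscr F_n$ is proportional to $e^{\ell_n(z)}\mu_n(dz)$, where

$$\ell_n(z)=\sum_{k<n}\sum_i\log\big(1+\sigma_{k,i}b_k(\Psi_k\Psi_n^{-1}z)_i\big),\qquad z\in\mathbf B.$$

Condition (3) must hold surely. It is therefore important that the next estimate holds for every sequence of observations.

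**LEMMA 3.** *If $\kappa_m$ is small enough, then for $n\ge2$,*

$$cr_n^{-2}I\le-D^2\ell_n\le Cr_n^{-2}I\quad\text{on }\mathbf B. \tag{15}$$

*The maximizer $y_n$ of $\ell_n$ on $\mathbf B$ almost surely satisfies $|y_n-z_n|\le r_n\log n$ for large $n$.*

**PROOF.** Write $\chi_k=\Psi_k\Psi_n^{-1}$ and $t_{k,i}=1+\sigma_{k,i}b_k\chi_{k,i}(z)\in[1/2,3/2]$. For a unit vector $\theta$,

$$-D^2\ell_n[\theta,\theta]=\sum_{k,i}\frac{b_k^2(D\chi_{k,i}\theta)^2}{t_{k,i}^2}-\sum_{k,i}\frac{\sigma_{k,i}b_kD^2\chi_{k,i}[\theta,\theta]}{t_{k,i}}.$$

In case (B) the second sum vanishes and the first has order $\sum_{k<n}k^{2\gamma-2}\asymp r_n^{-2}$. In case (A), Proposition 2(i) and $\kappa\le1/10$ place the first sum between two absolute constants times $n$. The second is at most

$$\sqrt m\,\kappa\sum_{k<n}(en/k)^{1/5}\log(en/k)\le C\sqrt m\,\kappa n$$

in absolute value, with $C$ absolute. Choose $\kappa_m$ so that this is less than half the lower bound for the first sum. This proves (15).

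Since $y_n$ is a maximizer on a convex set, $\nabla\ell_n(y_n)\cdot(y_n-z_n)\ge0$. With (15) this gives $|y_n-z_n|\le Cr_n^2|\nabla\ell_n(z_n)|$. Given $X$, the vector $\nabla\ell_n(z_n)$ is a sum of independent centered terms bounded by $Cb_k(n/k)^\kappa$. The squares of these bounds sum to $O(r_n^{-2})$. Hoeffding's inequality and the Borel–Cantelli lemma finish the proof. □

Call the time $n$ *good* if $|y_n|<\rho$ and $\Psi_n^{-1}y_n\in B(x_0,2\delta)$. This is an event in $\mathscr F_n$. Define

$$u(n)=\mathbf E(z_n\mid\mathscr F_n),\qquad\zeta_n=u(n+1)-\psi_{a_n}u(n).$$

**LEMMA 4.** *At all good times beyond some deterministic time, $|u(n)-y_n|\le Cr_n$ and $\zeta_n$ satisfies* (8), *with deterministic constants.*

**PROOF.** At a good time $\nabla\ell_n(y_n)=0$. By (15),

$$e^{-C|z-y_n|^2/r_n^2}\le e^{\ell_n(z)-\ell_n(y_n)}\le e^{-c|z-y_n|^2/r_n^2}. \tag{16}$$

Put $m_n=\mu_n(B(y_n,r_n))$. By (5), two balls of radius $r_n$ have comparable $\mu_n$-mass if their centers lie in $\Psi_nB(x_0,5\delta/2)$ and are within $r_n$ of each other. This set contains $B(y_n,cn^{-\kappa})$. Chaining along segments gives

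$$\mu_n(B(y_n,tr_n))\le e^{Ct}m_n\qquad(1\le t\le cn^{-\kappa}/r_n). \tag{17}$$

The set $\Psi_nB(x_0,\delta)$ has fixed positive mass and is covered by $Cr_n^{-m}$ balls of radius $r_n$ centered in it. Each center is joined to $y_n$ by a path in $\Psi_nB(x_0,2\delta)$ of length at most $Cn^\kappa$. Chaining again gives $m_n\ge\exp(-Cn^\kappa/r_n)$.

By (16), the region beyond the range of (17) has total weight at most $\exp(-cn^{-2\kappa}/r_n^2)$. This is $o(r_n^3m_n)$, because $n^{3\kappa}r_n\to0$. Combining (16) and (17),

$$\int|z-y_n|^3\,\Pi_n(dz)\le Cr_n^3.$$

In particular $|u(n)-y_n|\le Cr_n$. For any unit $\theta$, the two balls $B(y_n\pm2r_n\theta,r_n)$ each have $\Pi_n$-mass at least $c$. So the covariance $\Gamma$ of $\Pi_n$ satisfies

$$cr_n^2I\le\Gamma\le Cr_n^2I. \tag{18}$$

Now write $u=u(n)$ and $\Lambda(z)=\prod_i(1+\sigma_{n,i}b_nz_i)$, which lies in $[2^{-m},2^m]$. The vector $\Delta=\mathbf E(z_n\mid\mathscr F_{n+1})-u$ is conditionally centered. By Bayes' rule and Taylor's formula,

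$$\Delta=\frac{\int(z-u)\Lambda\,d\Pi_n}{\int\Lambda\,d\Pi_n}=\frac{\Gamma\,\nabla\Lambda(u)}{\int\Lambda\,d\Pi_n}+O(b_n^2r_n^3).$$

Here $b_nr_n^2=n^{-\gamma}/2$, and the error is of smaller order. So $|\Delta|\le Cn^{-\gamma}$.

The $i$th coordinate of $\nabla\Lambda(u)$ has sign $\sigma_{n,i}$ and size comparable to $b_n$. With conditional probability at least $4^{-m}$, these signs agree with those of the coordinates of $\Gamma\theta$. In that event (18) gives $\theta\cdot\Delta\ge cn^{-\gamma}$. Thus $\Delta$ is regular.

In case (B), $\zeta_n=\Delta$. In case (A), $D\psi_{a_n}=I+O(1/n)$ and $D^2\psi_{a_n}=O(1/n)$. Also $\mathbf E(|z_n-u|^2\mid\mathscr F_{n+1})\le Cr_n^2$, by the bounds on $\Lambda$. Expanding $u(n+1)=\mathbf E(\psi_{a_n}z_n\mid\mathscr F_{n+1})$ around $u$ gives $\zeta_n=\Delta+O(n^{-2})$, which is regular. □

It remains to restore the contracting directions and to center the noise exactly.

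Suppose $X\in W(A)\cap B(x_0,\delta)$. By Lemma 3, $y_n$ converges to a point of $\pi(A)$ and $\Psi_n^{-1}y_n\to X$. So all large times are good. Let $N'$ be the first time $n\ge N$ that is not good. For all large $N$, the event

$$\mathscr A=\{X\in W(A),\ N'=\infty\}$$

has positive probability. Fix such an $N$, large enough for the estimates below.

If $N'=N$, put $v(N)=p$. Otherwise put $s_N=0$ and define recursively

$$v(n)=H^{-1}(u(n),s_n)\quad(N\le n\le N'),$$

$$s_{n+1}=s(\varphi_{a_n}v(n))+\beta n^{-\gamma}\eta_n'\quad(N\le n<N').$$

Here $\eta_n'$ consists of the first $d-m$ coordinates of $\eta_n$, and $\beta=\lambda c_1\rho/(2\sqrt d)$. By (4) and induction, $|s_n|\le\rho$. By Lemma 4, $|u(n)|\le2\rho$. So the definition makes sense. For $n\ge N'$, let $v$ follow (1) with $\xi_n=n^{-\gamma}\eta_n$.

The variables $U_n=|s_n|^2\mathbf 1_{n<N'}$ satisfy

$$\mathbf E(U_{n+1}\mid\mathscr F_n)\le e^{-2\lambda a_n}U_n+Cn^{-2\gamma}.$$

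By supermartingale convergence, $U_n$ converges and $\sum a_nU_n<\infty$. Hence $U_n\to0$. On $\mathscr A$ we also have $u(n)-z_n\to0$, so $v(n)$ converges to a point of $A$.

For $n<N'$, (4) gives

$$H(v(n+1))-H(\varphi_{a_n}v(n))=(\zeta_n,\beta n^{-\gamma}\eta_n').$$

This is regular in $\mathbf R^d$, because $\eta_n'$ is centered and conditionally independent of $\zeta_n$. By Lemma 1(i), the vectors $\xi_n=v(n+1)-v(n)-a_nF(v(n))$ are regular for all $n\ge N$.

Apply Lemma 1(ii) to $\xi_n$ with $e_n=-\mathbf E(\xi_n\mid\mathscr F_n)$. Then $|D_n-1|\le Cn^{-\alpha\gamma}\le1/2$, and these bounds are square summable. The products $D_N\cdots D_n$ therefore form an $L^2$-bounded martingale. Its limit is almost surely positive, since $\sum(D_n-1)$ and $\sum(D_n-1)^2$ converge.

Let $\mathbf Q$ have this limit as its density. Under $\mathbf Q$ the noise is centered and still satisfies (8), so $v$ satisfies (1) and (3). Since $\mathbf Q$ is equivalent to $\mathbf P$, we have $\mathbf Q(\mathscr A)>0$. Thus $A$ is possible.

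Finally, $\mathscr F_N$ is finite, so by conditioning on a suitable atom we may assume that $v(N)$ is a fixed point $y$. Starting from any $v(1)$, use the noise $n^{-\gamma}\eta_n$, with one exception. At step $N-1$, with probability $1/2$, use instead plus or minus the displacement that leads to $y$, each sign being equally likely. If the plus sign occurs, continue with the process above. This changes only $c_3$ and $c_4$, and completes the proof of Theorem 1.

## 6. Proofs of the corollaries and Theorem 2.

**PROOF OF COROLLARY 1.** Let $\mu$ be flow-doubling on $O$ and let $E\subset O$ be compact. Suppose that for some $K$ and all large $n$, each $V_n(x,K)$ with $x\in E$ contains a set $V_n(x',1)$ that misses $E$. Choose a maximal family of points $x_i\in E$ whose images under $\Psi_n$ are $2Kr_n$-separated. The sets $V_n(x_i,K)$ are disjoint, and the sets $V_n(x_i,3K)$ cover $E$. Chaining (5),

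$$\mu(E)\le C\sum_i\mu(V_n(x_i',1))\le C\mu\{y:0<\operatorname{dist}(y,E)\le Cn^\kappa r_n\}\to0.$$

If $E$ lies in a $C^2$ hypersurface, apply (7) in a chart that flattens the hypersurface. It shows that a ball $B(\Psi_nx+2r_n\theta,r_n)$, for a suitable unit $\theta$, misses $\Psi_nE$. So $\mu(E)=0$, and inner regularity proves (a).

For (b), let $W_0$ be the local basin. It is forward invariant, and $W(p)=\bigcup_k\psi_{-k}W_0$. If $E\subset\psi_{-k}W_0$, then $\Psi_nE\subset W_0$ for large $n$. Porosity of $W_0$ supplies the required holes.

Proposition 2(ii) shows that Lebesgue measure is flow-doubling, which proves (c).

For (d), let $\nu$ be the doubling measure that charges $S$. Choose a point whose image under $f$ lies in the support of $\nu|_S$, and a $C^2$ chart around it with first coordinate $f$. In this chart let $\mu=\nu\times\text{Lebesgue}$.

Consider an ellipsoid whose projection on the first axis is an interval $I$, and whose section over the midpoint of $I$ has volume $b$. Its $\mu$-mass is at most $b\,\nu(I)$. It is at least $cb\,\nu(I')$, where $I'$ is the middle half of $I$. So dilating an ellipsoid about its center by a fixed factor changes its mass by a bounded factor, whatever its shape. By Proposition 2(ii), $\mu$ is flow-doubling. It charges $f^{-1}(S)$. □

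**PROOF OF COROLLARY 2.** In case (B), $V_n(x,K)=B(x,Kr_n)$ and $r_{n+1}/r_n\to1$. So flow-doubling means locally doubling. Also $W(A)=\pi(A)$, and $\pi$ is bi-Lipschitz on the manifold of zeros.

If $m=1$, Proposition 2(ii) places $V_n(x,K)$ between intervals centered at $x$ with radii $(K\pm o(1))r_n/|\Psi_n'(x)|$. These radii tend to 0 and their successive ratios tend to 1, locally uniformly in $x$. So the two notions of doubling agree again. □

**PROOF OF THEOREM 2.** The field $Y$ in (6) will have a solenoid attractor [Smale (1967)]. The radius will grow along Lebesgue typical orbits of $Y$, and shrink along orbits that are typical for a doubling measure.

*The model.* Regard $\Sigma=(\mathbf R/\mathbf Z)\times\bar B^3$ as a tubular neighborhood of a circle in $\mathbf R^4$. Put $w_0(y)=\frac12(\cos2\pi y,\sin2\pi y,0)$. Any two embedded circles in $\mathbf R^4$ are isotopic. By isotopy extension and uniqueness of tubular neighborhoods [Hirsch (1976)], a compactly supported isotopy of $\mathbf R^4$ joins the identity to a map that has the form

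$$\Phi_0(y,w)=\big(3y,\ w_0(y)+Q(y)w/10\big)$$

on $\Sigma$, with $Q(y)$ orthogonal.

The isotopy defines a flow on $(\mathbf R/\mathbf Z)\times\mathbf R^4$ with return time 1 and return map $\Phi_0$. Embed this manifold in an open hemisphere of $S^5$. Cut the field off away from the orbit segments issuing from $\Sigma$, and extend it to an odd tangent field $Y_0$ on $S^5$.

The map $\Phi_0$ has one fixed point with $y=1/2$, and this gives a cycle of $Y_0$. Take a thin closed tube around the cycle. Make it so thin that all its points flow into the interior of $\Sigma$, and that a return segment from $(y,w)$ meets it only if $|y-1/2|<1/10$. Choose a smooth even function $h_0$ with values in $[-1,101]$, equal to $-1$ on the cycle and to $101$ outside the tube and its antipode.

The odd map $h_0(\theta)\theta+Y_0(\theta)$ never vanishes. It can be approximated in $C^1(S^5)$ by odd polynomial maps. Multiplying their terms by powers of $|x|^2$ makes them homogeneous, of odd degree $k\ge3$. It is thus enough to prove the conclusions for every homogeneous polynomial field of odd degree $k\ge3$ whose restriction to $S^5$ is sufficiently $C^1$-close to this map.

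*The quotient map.* For such a field, the return map $\Phi$ of $Y$ is a smooth embedding of $\Sigma$ into its interior, and it is $C^1$-close to $\Phi_0$. Its stable plane field has the form $dy=B(x)\,dw$, where $B$ is small and solves the graph transform equation $B(x)=\Gamma_x(B(\Phi x))$.

The section theorem of Hirsch, Pugh and Shub (1977) says that the solution of such a smooth equation is $C^2$ if the maps $\Gamma_x$ are contractions with $\operatorname{Lip}(\Gamma_x)\operatorname{Lip}(\Phi)^2$ uniformly less than 1. Here $\operatorname{Lip}(\Gamma_x)$ is close to $1/30$ on small slopes. In a metric giving small weight to $w$, $\operatorname{Lip}(\Phi)$ is close to 3. So the stable foliation is $C^2$.

Projection along its leaves onto $\{w=0\}$ is a $C^2$ submersion $f:\Sigma\to\mathbf R/\mathbf Z$, uniformly close to the coordinate $y$. We have $f\circ\Phi=g\circ f$ for a $C^2$ circle map $g$, uniformly close to tripling. Expansion in the unstable cone gives $(g^j)'\ge c\,(2.9)^j$.

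The preimages of the fixed point of $g$ near 0 cut the circle into three arcs. The itinerary of $f(x)$ through these arcs assigns ternary digits to $x\in\Sigma$. Let $I(x)$ be the integral of $h$ over the return segment from $x$. By (6), this is the change in the logarithm of the radius during one return. It has three properties.

- Everywhere, $-2\le I\le102$.
- If the first digit of $x$ is not the middle one, then $I(x)\ge100$.
- For some $l$, we have $I(\Phi^ix)\le-1/2$ whenever the digits in positions $i-l,\dots,i+l$ are all the middle one.

For the third, expansion of $g$ and contraction of the leaves force $\Phi^ix$ to be near the fixed point over the middle arc, where $I$ is close to $-1$.

*Typical orbits escape.* At most $2^j2^{j/10}<(2.2)^j$ words of length $j$ have at least $0.9j$ middle digits. Each word corresponds to an arc of length at most $C(2.9)^{-j}$. By the Borel–Cantelli lemma, almost every $x\in\Sigma$ has fewer than $0.9j$ middle digits among its first $j$, for all large $j$. Then $\sum_{i<j}I(\Phi^ix)\ge8j$.

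The same holds for $-\Sigma$ by symmetry. A forward orbit of $Y$ that meets neither $\Sigma$ nor $-\Sigma$ never enters the tubes, so $h\ge100$ along it. Thus almost every forward orbit of $F$ is unbounded.

*The origin is possible.* Let $\nu$ make the digits independent, with probabilities $(t,1-2t,t)$. Adjacent arcs of one generation have $\nu$-masses within a factor $1/t$ of each other. By bounded distortion their lengths are comparable to each other and to those of their parents. Hence $\nu$ is doubling.

For $\nu$-almost every digit sequence, the positions to which the third property applies have density $(1-2t)^{2l+1}$. Fix $t$ so small that this exceeds $0.999$. Then there are a set $S$ with $\nu(S)>0$ and a constant $M$ such that, whenever $f(x)\in S$, the sums $\sum_{i<j}I(\Phi^ix)$ stay below $M$ and tend to $-\infty$.

Extend $f$ to a short flow box around the interior of $\Sigma$, making it constant along orbits. Then extend it to the cone over this box, making it constant along rays, and restrict to small positive radii. By (6), orbits starting in $f^{-1}(S)$ stay near the origin and converge to it. Corollary 1(d), in a local coordinate on the circle, shows that the origin is possible. □
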